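# IMAGINARY SHIFTS IN HERMITIAN AND SKEW-HERMITIAN SPLITTING METHODS FOR REAL POSITIVE DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ma added an imaginary shift to the Hermitian and skew-Hermitian splitting (HSS) method and found that their convergence bound is smallest when the shift vanishes. We ask whether the shift can improve the true convergence factor of a real positive definite matrix. It cannot for orders one and two, and it can for order three. When the order is unrestricted, the gain is as large as the known bounds permit. For every condition number $\kappa>1$ of the Hermitian part, there are real matrices whose optimal HSS factor is arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and whose optimal shifted factor is arbitrarily close to zero. This follows from an interpolation theorem for the spectral radius as a function of the two parameters. We also give explicit real matrices of order $O(\sqrt\kappa)$ on which HSS needs $\Omega(\sqrt\kappa)$ steps per digit for every parameter, while the shifted method converges in norm with constants independent of $\kappa$.

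**Key words:** Linear systems, Splitting method, Imaginary shift, Spectral radius, Optimal parameter, Orthogonal dilation.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*),\tag{1.1}$$

where $A$ is positive definite, that is, $H$ is Hermitian positive definite. Let $m$ and $L$ be the smallest and largest eigenvalues of $H$, and put $\kappa=L/m$.

Bai, Golub and Ng [3] introduced the HSS method for (1.1) and proved that a suitable parameter gives a convergence factor of at most

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Normal, triangular and positive semi-definite splittings were developed in [2, 4, 14, 15]. As a case of their positive definite and semi-definite splitting (PPS) method, Huang and Ma [14] studied the splitting $A=(H+i\eta I)+(S-i\eta I)$. With $z=\alpha+i\eta$ and $\alpha>0$, their HPPS iteration reads

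$$\begin{cases}(zI+H)x^{(k+\frac12)}=(zI-S)x^{(k)}+b,\\ (\bar zI+S)x^{(k+1)}=(\bar zI-H)x^{(k+\frac12)}+b.\end{cases}\tag{1.2}$$

It converges for every such $z$, and it is HSS when $\eta=0$. They proved that their upper bound for the spectral radius is minimized at $\eta=0$, and observed the same for the spectral radius itself on a real test matrix. For real $A$ the spectral radius is also an even function of $\eta$. It is therefore natural to ask: *is the zero shift always optimal for a real matrix, and if not, how much can a shift gain?*

The true optimal real parameter of HSS was determined in [1] for real matrices of order two and for certain block matrices. Parameter estimation is studied in [17], and unequal real parameters in [9]. The closest work on complex parameters is that of Gu [11]. It treats a different iteration, for complex systems with spectrum in one quadrant, and reports improvements over the real parameter that minimizes the upper bound. Complex relaxation parameters for complex-shifted systems are optimized in [13]. We know of no earlier result that compares (1.2) with the best real parameter for a real matrix.

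Let $\rho_A(z)$ be the spectral radius of the iteration matrix of (1.2), and put

$$\rho_{\rm HSS}(A)=\inf_{\alpha>0}\rho_A(\alpha),\qquad \rho_{\rm HPPS}(A)=\inf_{\operatorname{Re}z>0}\rho_A(z).$$

For real positive definite matrices we prove the following.

1. The two optimal factors agree for orders one and two (Theorem 2.1). For order three, $\rho_{\rm HSS}$ can tend to one as $\kappa\to\infty$ while $\rho_{\rm HPPS}$ stays bounded away from one (Theorem 4.1).
2. For fixed $\kappa>1$ and unrestricted order, the pairs $(\rho_{\rm HSS},\rho_{\rm HPPS})$ are dense in the whole triangle $0\le\rho_{\rm HPPS}\le\rho_{\rm HSS}\le q$ (Theorem 3.3).
3. With unrestricted order, $\rho_A$ can approximate prescribed values, between two explicit envelopes, on any finite set closed under conjugation. At the same time it can stay close to the upper bound of [14] outside any given neighbourhood of that set (Theorem 3.1).
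4. A gain of order $\sqrt\kappa$, which is the largest possible, also occurs in norm and with bounded $S$ (Theorem 4.2).

Our examples are constructed for the purpose, and we make no claim about typical discretized problems. They all have diagonal $H$. In that case the triangular variant TPPS of [14] coincides with (1.2), so the examples apply to it as well. Theorem 3.1 is similar in spirit to the theorem on prescribed GMRES convergence curves [8], although the proofs are unrelated.

We write $\|\cdot\|$ for the 2-norm, $\Pi$ for the open right half-plane and $\mathbb D$ for the open unit disc. The argument of $z\in\Pi$ is $\theta\in(-\pi/2,\pi/2)$. The set $\mathcal R(m,L)$ consists of the real matrices, of any order, whose Hermitian part has extreme eigenvalues $m$ and $L$, where $0<m\le L$.

Section 2 collects basic bounds and two limitations of the shift. Section 3 proves the interpolation theorem and its consequences. Section 4 gives the explicit examples.

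## 2. The Shifted Iteration and Its Convergence Factor

Let

$$V(z)=(\bar zI-H)(zI+H)^{-1},\qquad W(z)=(zI-S)(\bar zI+S)^{-1},\qquad G(z)=V(z)W(z).$$

The matrix $W(z)$ is unitary, and the iteration matrix of (1.2) is

$$T(z)=(\bar zI+S)^{-1}G(z)(\bar zI+S).\tag{2.1}$$

For $h>0$ define

$$d(z,h)=\frac{|\bar z-h|}{|z+h|},\qquad \sigma(z)=\max\{d(z,m),d(z,L)\}.$$

The upper bound in the next lemma is Theorem 3.1 of [14].

**Lemma 2.1.** *Let $h_1,\dots,h_n$ be the eigenvalues of $H$. Then*

$$\tan\frac{|\theta|}{2}=d(z,|z|)\le\prod_{j=1}^n d(z,h_j)^{1/n}\le\rho_A(z)\le\sigma(z).\tag{2.2}$$

*If $A$ is real, then $\rho_A(\bar z)=\rho_A(z)$.*

**Proof.** We have

$$d(z,h)^2=\frac{|z|^2/h+h-2|z|\cos\theta}{|z|^2/h+h+2|z|\cos\theta}.\tag{2.3}$$

Thus $d(z,\cdot)$ strictly decreases up to $h=|z|$ and strictly increases afterwards. The singular values of $G(z)$ are the numbers $d(z,h_j)$, so (2.2) follows from $|\det G|^{1/n}\le\rho(G)\le\|G\|$. For real $A$ we have $G(\bar z)=\overline{G(z)}$. □

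By (2.3), $d(z,h)\ge d(|z|,h)$. So a shift never improves the upper bound or the determinant. In order two it does not improve the spectral radius either.

**Theorem 2.1.** *If $A$ is real, positive definite and of order at most two, then $\rho_A(z)\ge\rho_A(|z|)$ for all $z\in\Pi$.*

**Proof.** Put $r=|z|$. If $S=0$, then $\rho_A=\sigma$ and the claim is clear. Otherwise $S=sJ$ with $s\ne0$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. If the real matrix $G(r)$ has non-real eigenvalues, then

$$\rho_A(r)=|\det G(r)|^{1/2}\le|\det G(z)|^{1/2}\le\rho_A(z).$$

Suppose that its eigenvalues are real. Since

$$W(z)=\frac{(r^2-s^2)I-2\alpha sJ}{\bar z^2+s^2},$$

replacing $s$ by $-r^2/s$ multiplies $W(z)$ by a scalar. This scalar has modulus one, because both matrices are unitary, and it equals $-1$ at $z=r$. We may therefore assume that $+\rho_A(r)$ is an eigenvalue of $G(r)$.

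Let $R(z)=(I-T(z))^{-1}(I+T(z))$. Expanding the products in $T(z)$ gives

$$R(z)=\alpha^{-1}A^{-1}\big(r^2I+HS+i\eta(S-H)\big)=\frac{R(r)}{\cos\theta}-itY,\tag{2.4}$$

where $t=\tan\theta$ and $Y=A^{-1}A^T$. Here $\det Y=1$ and $\operatorname{tr}Y=2(\det H-s^2)/(\det H+s^2)\in[-2,2]$. If $a_1+ib_1$ and $a_2+ib_2$ are the eigenvalues of $R(z)$, then

$$b_1b_2\le\tfrac14(b_1+b_2)^2\le t^2.$$

The number

$$\tau=\frac1{\cos\theta}\cdot\frac{1+\rho_A(r)}{1-\rho_A(r)}$$

is an eigenvalue of the real matrix $R(r)/\cos\theta$. Taking the real part of $\det(R(z)-\tau I)$ gives $(a_1-\tau)(a_2-\tau)-b_1b_2=-t^2$. Hence $(a_1-\tau)(a_2-\tau)\le0$, and

$$\frac{1+\rho_A(z)}{1-\rho_A(z)}\ge\max\{a_1,a_2\}\ge\tau\ge\frac{1+\rho_A(r)}{1-\rho_A(r)}.$$

This proves the claim. □

A second limitation holds in every order. If the shifted iteration is fast in norm, then so is the unshifted iteration after averaging with the previous iterate, at the cost of squaring the step bound.

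**Theorem 2.2.** *Let $A$ be real and positive definite, let $z\in\Pi$, and put $\Gamma=\sum_{k\ge0}\|G(z)^k\|$. Then*

$$\big\|\tfrac12\big(I+G(|z|)\big)\big\|^2\le1-\frac1{4\Gamma^2}.$$

**Proof.** Put $r=|z|$. We have $\|(I-G(z))^{-1}\|\le\Gamma$ and

$$I-G(z)=2\alpha(zI+H)^{-1}A(\bar zI+S)^{-1}.$$

Let $x$ be real and $u=(rI+S)x$. Then $\|u\|=\|(\bar zI+S)x\|$. Since $\alpha/|z+h|\le r/(r+h)$ for $h>0$,

$$\|u\|\le2\alpha\Gamma\|(zI+H)^{-1}Ax\|\le2r\Gamma\|(rI+H)^{-1}Ax\|=\Gamma\|(I-G(r))u\|.$$

The parallelogram law and $\|G(r)\|\le1$ now give $\|(I+G(r))u\|^2\le(4-\Gamma^{-2})\|u\|^2$ for every real $u$. □

## 3. Real Matrices with Prescribed Convergence Factors

The construction has two stages. We first allow the second part of the splitting to be merely positive semi-definite, as in the general PPS method. This leaves enough freedom to prescribe the characteristic equation. We then make that part skew-symmetric by enlarging the matrix.

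Fix $r>0$. The change of variable $a=(z-r)/(z+r)$ maps $\Pi$ onto $\mathbb D$ and commutes with conjugation. A *pair* $(B,C)$ consists of a real diagonal matrix $B$ with entries in $(-1,1)$ and a real matrix $C$ of the same order with $\|C\|\le1$. For $a\in\mathbb D$ put

$$G_{B,C}(a)=(B+\bar aI)(I+aB)^{-1}(C+aI)(I+\bar aC)^{-1},$$

$$\hat\rho_{B,C}(a)=\max\{|a|,\rho(G_{B,C}(a))\}.$$

If $C$ is orthogonal and $-1$ is not an eigenvalue of $C$, then

$$H=r(I-B)(I+B)^{-1},\qquad S=r(I-C)(I+C)^{-1}\tag{3.1}$$

define a real positive definite matrix $H+S$. Substitution shows that its matrix $G(z)$ equals $G_{B,C}(a)$.

For $\beta\in(-1,1)$ define

$$v_\beta=\frac{\beta+\bar a}{1+a\beta},\qquad \zeta_\beta=\frac{v_\beta-\bar a\lambda}{\lambda-av_\beta}.$$

If $\beta=(r-h)/(r+h)$, then $|v_\beta|=d(z,h)<1$. In particular $|v_0|=|a|=d(z,r)$. On the region $|\lambda|>|a|$, the function $\zeta_\beta$ is holomorphic in $\lambda$ and jointly continuous in $(a,\lambda)$, and

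$$1-|\zeta_\beta|^2=\frac{(1-|a|^2)(|\lambda|^2-|v_\beta|^2)}{|\lambda-av_\beta|^2}.\tag{3.2}$$

In particular $|\zeta_0|<1$ there.

**Lemma 3.1.** *Let $(B,C)$ be a pair with $B=\operatorname{diag}(\beta_j)$, and put $Z=\operatorname{diag}(\zeta_{\beta_j})$. A number $\lambda$ with $|\lambda|>|a|$ is an eigenvalue of $G_{B,C}(a)$ if and only if $\det(I-ZC)=0$. Moreover, $\|G_{B,C}(a)\|\le\max_j|v_{\beta_j}|$.*

**Proof.** The first claim follows from

$$(\lambda I-G_{B,C}(a))(I+\bar aC)=\operatorname{diag}(\lambda-av_{\beta_j})\,(I-ZC).$$

The second follows from

$$\|(I+\bar aC)u\|^2-\|(C+aI)u\|^2=(1-|a|^2)(\|u\|^2-\|Cu\|^2)\ge0.\qquad\square$$

The next lemma uses the dilations of Halmos [12] and Egerváry [7]. The point is that the added coordinates change the convergence factor in a controlled way for all parameters at once.

**Lemma 3.2.** *Let $(B,C)$ be a pair, let $\mathcal K\subset\Pi$ be compact, and let $\varepsilon>0$. There is a real positive definite matrix $A$ such that*

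$$|\rho_A(z)-\hat\rho_{B,C}(a)|<\varepsilon\qquad(z\in\mathcal K).$$

*Its Hermitian part is diagonal, and the eigenvalues of that part are $r$ and the numbers $r(1-\beta_j)/(1+\beta_j)$.*

**Proof.** Put $D=(I-C^TC)^{1/2}$ and $D'=(I-CC^T)^{1/2}$. The matrix

$$\Omega=\begin{pmatrix}C&D'\\D&-C^T\end{pmatrix}$$

is orthogonal. For $k\ge2$ define an orthogonal matrix $U_k$ on $k+1$ copies of the space by

$$U_k(u_0,\dots,u_k)=(Cu_0+D'u_k,\ Du_0-C^Tu_k,\ u_1,\dots,u_{k-1}),$$

and let $B_k=B\oplus0$ have the same order.

Apply Lemma 3.1 to $(B_k,U_k)$ and eliminate $u_1,\dots,u_{k-1}$ through the relations $u_{j+1}=\zeta_0u_j$. The eigenvalues of $G_{B_k,U_k}(a)$ in $|\lambda|>|a|$ are then the zeros of

$$\Delta_k(a,\lambda)=\det\big(I-(Z\oplus\zeta_0^kI)\,\Omega\big).$$

Since $|\zeta_0|<1$, we have $\Delta_k\to\det(I-ZC)$ locally uniformly on $\{(a,\lambda):a\in\mathbb D,\ |\lambda|>|a|\}$. For each $a$ the limit has finitely many zeros, by Lemma 3.1, and all eigenvalues concerned lie in $\mathbb D$. Hurwitz's theorem therefore gives

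$$\hat\rho_{B_k,U_k}(a_k)\to\hat\rho_{B,C}(a)\quad\text{whenever }a_k\to a\in\mathbb D.$$

The limit function is continuous, so the convergence is uniform on compact sets.

Fix a large $k$ and append the pair $(0,\det U_k)$ of order one. Its matrix $G$ has modulus $|a|$. Hence the enlarged pair has spectral radius exactly $\hat\rho_{B_k,U_k}(a)$, and its orthogonal matrix has determinant $1$. Such a matrix is a direct sum of plane rotations and at most one entry $1$, in a suitable orthonormal basis. An arbitrarily small change of the angles removes the eigenvalue $-1$, and changes the spectral radius by a uniformly small amount on $\mathcal K$. Now use (3.1). □

We need an elementary contractive determinantal representation. For the general theory of such representations, see [10].

**Lemma 3.3.** *Let $P(x,y)=\sum_jc_jx^{\mu_j}y^{\nu_j}$ be a polynomial with real coefficients, $\sum_j|c_j|\le1$ and all $\nu_j\ge2$. There are a real matrix $C$ with $\|C\|\le1$ and a diagonal matrix $Z$ with entries in $\{x,y\}$, at least one of them $y$, such that $\det(I-ZC)=1-P(x,y)$.*

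**Proof.** Take one central vertex labelled $y$. For each $j$, add a directed cycle through it, with $\mu_j$ new vertices labelled $x$ and $\nu_j-1$ new vertices labelled $y$. Give the arc leaving the centre the weight $|c_j|^{1/2}$, the arc returning to it the weight $\operatorname{sgn}(c_j)|c_j|^{1/2}$, and all other arcs the weight $1$. Let $C$ be the weighted adjacency matrix and $Z$ the matrix of labels.

Up to permutations of rows and columns, $C$ is a direct sum of one row, one column and an identity matrix. The row and the column have norm at most one, so $\|C\|\le1$. Any two cycles meet at the centre, so the cycle expansion of $\det(I-ZC)$ is $1-P$. □

The following lemma is the main step. A polynomial factor cancels all large eigenvalues at the chosen parameters, and a high power restores them at every other parameter. The last part of the proof is a normal-family argument of the kind used in [16].

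**Lemma 3.4.** *Let $0<|\beta|<1$, and let $F\subset\mathbb D$ be finite and closed under conjugation. There are pairs $(B_N,C_N)$, where $B_N$ has entries in $\{0,\beta\}$ including $\beta$, such that*

1. *$\hat\rho_{B_N,C_N}(a)=|a|$ for all $a\in F$ and all $N$;*
2. *$\hat\rho_{B_N,C_N}(a)\to\max\{|a|,|v_\beta|\}$ uniformly on compact subsets of $\mathbb D\setminus F$.*

**Proof.** For $e\in\mathbb D$ put

$$Q_e(x,y)=\bar e\,(y-x-\beta)-e\beta xy-(1+|e|^2)\beta x.$$

With $w=(1-\lambda)/(\lambda-|a|^2)$, the definitions give

$$\zeta_0=\bar aw,\qquad \zeta_\beta=\frac{\beta+(1+|a|^2)\beta w+\bar aw}{1-a\beta w}.$$

Clearing the denominator in the second formula and multiplying by $\bar a$ yields

$$Q_a(\zeta_0,\zeta_\beta)=0\quad\text{for all }|\lambda|>|a|.\tag{3.3}$$

On the other hand, both $\zeta_0$ and $\zeta_\beta$ tend to $-\bar a$ as $\lambda\to\infty$, and

$$Q_e(-\bar a,-\bar a)=\beta(\bar a-\bar e)(1-e\bar a)\ne0\qquad(e\ne a).\tag{3.4}$$

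The polynomial $Q=c\prod_{e\in F}Q_e$ has real coefficients for $c>0$. Choose $c$ so that their absolute values sum to one. For $N\ge2$, apply Lemma 3.3 to $Q(x,y)y^N$. Let $C_N$ be the resulting matrix, and let $B_N$ have the entry $0$ at each label $x$ and $\beta$ at each label $y$. By Lemma 3.1, the eigenvalues in $|\lambda|>|a|$ are the solutions of

$$Q(\zeta_0,\zeta_\beta)\,\zeta_\beta^N=1.\tag{3.5}$$

For $a\in F$ there are none, by (3.3). This proves the first claim.

For the second, Lemma 3.1 gives $|a|\le\hat\rho_{B_N,C_N}(a)\le\max\{|a|,|v_\beta|\}$. It therefore suffices to consider a sequence $a_N\to a\notin F$ with $|v_\beta(a)|>|a|$, and to prove that

$$\liminf_N\hat\rho_{B_N,C_N}(a_N)\ge|v_\beta(a)|.\tag{3.6}$$

By (3.4), the rational function $Q(\zeta_0,\zeta_\beta)$ of $\lambda$, taken at $a$, is not identically zero. Choose $\lambda_0$ on the circle $|\lambda|=|v_\beta(a)|$ at which it does not vanish. By (3.2), $|\zeta_\beta|=1$ at $\lambda_0$. Let $\mathcal D$ be any sufficiently small disc centred at $\lambda_0$. Its closure then lies in $|\lambda|>|a|$ and contains no zero of $Q(\zeta_0,\zeta_\beta)\zeta_\beta$.

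Let $g_N(\lambda)$ be the left side of (3.5) at $a_N$. For large $N$ it is holomorphic and has no zero in $\mathcal D$. By (3.2), $g_N\to0$ at the points of $\mathcal D$ outside the circle, and $g_N\to\infty$ at the points inside it. Hence no subsequence of $(g_N)$ is a normal family. By Montel's theorem, $g_N$ takes the value $1$ in $\mathcal D$ for all large $N$. Since $\mathcal D$ can be arbitrarily small, (3.6) follows. □

We can now state the interpolation theorem.

**Theorem 3.1.** *Let $0<m\le r\le L$. Let $E\subset\Pi$ be finite and closed under conjugation, and let $f:E\to\mathbb R$ satisfy*

$$f(\bar z)=f(z),\qquad d(z,r)\le f(z)\le\sigma(z)\qquad(z\in E).\tag{3.7}$$

*For every $\varepsilon>0$ and every open set $O\supset E$, there is a matrix $A\in\mathcal R(m,L)$ with diagonal Hermitian part such that*

1. *$|\rho_A(z)-f(z)|<\varepsilon$ for all $z\in E$;*
2. *$\sigma(z)-\varepsilon<\rho_A(z)\le\sigma(z)$ for all $z\in\Pi\setminus O$.*

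**Proof.** For $h\in[m,L]$ we have $1-d(z,h)^2\le4\alpha L/|z+m|^2$. So there is a compact set $\mathcal K\subset\Pi$ outside which $d(z,h)>1-\varepsilon$ for all $h\in[m,L]$. By Lemma 2.1, the second claim holds outside $\mathcal K$ for every $A\in\mathcal R(m,L)$.

Let $h\in[m,L]$, and let $F\subset E$ be closed under conjugation. Lemmas 3.4 and 3.2, with $\beta=(r-h)/(r+h)$, give a real matrix $A(h,F)$ whose Hermitian part is diagonal with eigenvalues $r$ and $h$, and whose convergence factor is

- within $\varepsilon$ of $d(z,r)$ on $F$;
- within $\varepsilon$ of $\max\{d(z,r),d(z,h)\}$ on the compact set $(\mathcal K\setminus O)\cup(E\setminus F)$.

For $h=r$ we take the matrix $(r)$ of order one.

For each $w\in E$, the intermediate value theorem gives $h_w\in[m,L]$ with $d(w,h_w)=f(w)$. Put

$$A=A(m,E)\oplus A(L,E)\oplus\bigoplus_{w\in E}A\big(h_w,E\setminus\{w,\bar w\}\big).$$

The convergence factor of a direct sum is the largest factor of its summands. At $z\in E$, the summands indexed by $z$ and $\bar z$ have factors within $\varepsilon$ of $f(z)$. All other summands have factors within $\varepsilon$ of $d(z,r)\le f(z)$. This proves the first claim. On $\mathcal K\setminus O$, one of the first two summands has a factor greater than $\sigma(z)-\varepsilon$. This proves the second. □

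In particular, take $E=\{z_0,\bar z_0\}$ with $r=|z_0|\in[m,L]$, and $f=d(\cdot,r)$. Then $\rho_A$ nearly attains the lower bound in (2.2) at $z_0$ and $\bar z_0$, and nearly attains the upper bound everywhere outside two arbitrarily small discs. Once the lower bound is approached at one non-real parameter, the theorem describes everything that can happen at finitely many others.

**Theorem 3.2.** *Let $E\subset\Pi\setminus\mathbb R$ be finite and closed under conjugation, and let $z_0\in E$ with $r=|z_0|\in[m,L]$. A function $f:E\to\mathbb R$ with $f(z_0)=d(z_0,r)$ is the limit on $E$ of a sequence $\rho_{A_k}$ with $A_k\in\mathcal R(m,L)$ if and only if it satisfies (3.7).*

**Proof.** Sufficiency follows from Theorem 3.1. For necessity, Lemma 2.1 gives the symmetry and the upper bound. Let $\mu_k$ be the normalized eigenvalue counting measure of the Hermitian part of $A_k$. By (2.2),

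$$\int\log d(z,h)\,d\mu_k(h)\le\log\rho_{A_k}(z).\tag{3.8}$$

For non-real $z$ the integrand is continuous on $[m,L]$. At $z=z_0$ it has its only minimum at $h=r$, and the right side of (3.8) tends to that minimum. Hence $\mu_k$ converges weakly to the unit mass at $r$. Passing to the limit in (3.8) gives $d(z,r)\le f(z)$ on $E$. □

We now determine how much the shift can gain.

**Theorem 3.3.** *For $0<m<L$, the closure of*

$$\big\{(\rho_{\rm HSS}(A),\rho_{\rm HPPS}(A)):A\in\mathcal R(m,L)\big\}$$

*is the triangle $\{(x,y):0\le y\le x\le q\}$. Matrices with diagonal Hermitian part suffice.*

**Proof.** Put $r=\sqrt{mL}$. Since $\sigma(r)=q$, every pair lies in the triangle.

Conversely, let $0<\varepsilon<y<x<q$. Choose $z_0=re^{i\theta_0}$ with $\tan(\theta_0/2)=y$, and put

$$m'=r\,\frac{1-x}{1+x},\qquad L'=r\,\frac{1+x}{1-x}.$$

Then $m<m'<L'<L$. The bound $\sigma'$ belonging to $[m',L']$ satisfies $\sigma'(z)\ge\sigma'(r)=x$ on $\Pi$. The open set $O=\{z\in\Pi:\tan(|\theta|/2)>y-\varepsilon\}$ contains $z_0$ and $\bar z_0$, and contains no real point.

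Theorem 3.1 gives $A_1\in\mathcal R(m',L')$ with $\rho_{A_1}(z_0)<y+\varepsilon$ and $\rho_{A_1}>x-\varepsilon$ outside $O$. On $O$ we have $\rho_{A_1}>y-\varepsilon$, by (2.2). Also $\rho_{A_1}(r)\le x$.

Applying Theorem 3.1 again, with $E=\{r,z_0,\bar z_0\}$ and $f=d(\cdot,r)$, gives $A_2\in\mathcal R(m,L)$ with $\rho_{A_2}(r)<\varepsilon$ and $\rho_{A_2}(z_0)<y+\varepsilon$. The matrix $A=A_1\oplus A_2$ belongs to $\mathcal R(m,L)$ and satisfies

$$|\rho_{\rm HSS}(A)-x|\le\varepsilon,\qquad|\rho_{\rm HPPS}(A)-y|\le\varepsilon.\qquad\square$$

**Remark 3.1.** Taking $E$ real in Theorem 3.1 gives information about HSS itself. For any $r\in(m,L)$, its factor can be below $\varepsilon$ at $\alpha=r$ and within $\varepsilon$ of the bound of [3] outside an arbitrarily short interval about $r$. It can also have arbitrarily many local minima.

**Remark 3.2.** The theorems of this section concern asymptotic convergence factors. We have not estimated the orders of the matrices or the length of the initial phase of the iteration. The next section controls both.

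## 4. Two Explicit Families of Examples

Let $\ell=\sqrt\kappa\ge1$, and define

$$H_\ell=\begin{pmatrix}\ell&0&0\\0&1/\ell&0\\0&0&1\end{pmatrix},\quad S_*=\begin{pmatrix}0&1&0\\-1&0&1\\0&-1&0\end{pmatrix},\quad K_t=\begin{pmatrix}0&-1&1\\-1&1+t&-t\\1&-t&0\end{pmatrix},$$

where $0\le t\le\frac14$. We have $\det K_t=t-1$ and $\|K_t\|\le5/2$, and hence $\|K_t^{-1}\|\le25/3$.

With $\delta=1/\ell$, the matrix $V(z)$ belonging to $H_\ell$ is

$$V_\delta(z)=\operatorname{diag}\Big(\frac{\delta\bar z-1}{\delta z+1},\ \frac{\bar z-\delta}{z+\delta},\ \frac{\bar z-1}{z+1}\Big).$$

It extends continuously to $\delta=0$.

**Lemma 4.1.** *Let $z=e^{i\theta}$ with $0<|\theta|<\pi/2$. There are constants $c_0>0$ and $c_1<1$, depending only on $\theta$, such that $\|G(z)^k\|\le c_0c_1^k$ for all $k\ge0$, all $\ell\ge1$ and each of the matrices $H_\ell+S_*$ and $H_\ell+iK_t$, $0\le t\le\frac14$.*

**Proof.** The matrices $V_\delta(z)W(z)$ with $0\le\delta\le1$ form a compact family. It suffices to show that each has spectral radius less than one, since Cauchy's integral formula then gives a uniform bound on their powers. For $\delta>0$ this follows from Lemma 2.1.

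Let $\delta=0$, and for the moment let $z\in\Pi$ be arbitrary. Suppose that $V_0(z)W(z)u=\mu u$ with $|\mu|=1$ and $u\ne0$. Write $u=(\bar zI+S)x$ and $y=W(z)u=(zI-S)x$. Since $\|V_0y\|=\|y\|$ and the last entry of $V_0$ has modulus less than one, we get $y_3=0$, and then $u_3=0$. Thus $x_3=(Sx)_3=0$, which determines $x$ up to a scalar.

For $S=S_*$ we obtain $x=(1,0,0)^T$ and

$$u=(\bar z,-1,0)^T,\qquad y=(z,1,0)^T.\tag{4.1}$$

The vector $V_0y=(-z,\bar z/z,0)^T$ is parallel to $u$ if and only if $z^2=\bar z^2$, that is, $\eta=0$.

For $S=iK_t$ we obtain $x=(t,1,0)^T$ and

$$u=(t\bar z-i,\ \bar z+i,\ 0)^T,\qquad y=(tz+i,\ z-i,\ 0)^T.\tag{4.2}$$

Here $V_0y$ is parallel to $u$ if and only if $\operatorname{Re}[z(tz+i)(\bar z+i)]=0$, that is,

$$t(|z|^2-2\eta)=1.\tag{4.3}$$

Neither condition holds when $|z|=1$, $\eta\ne0$ and $t\le\frac14$. □

**Example 4.1.** Let $A=H_\ell+S_*$, a real tridiagonal matrix of order three.

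**Theorem 4.1.** *The matrix of Example 4.1 satisfies*

$$\rho_{\rm HSS}(A)\ge\frac{\kappa^{1/4}-3}{\kappa^{1/4}+3},\qquad\text{while}\qquad\sup_{\kappa\ge1}\rho_A(e^{i\theta})<1$$

*for each fixed $\theta$ with $0<|\theta|<\pi/2$.*

**Proof.** The second claim follows from Lemma 4.1. For the first, formula (2.4) holds in every order. So the eigenvalues of $T(\alpha)$ are the numbers $(\tau-1)/(\tau+1)$, where $w=\alpha\tau$ is a root of

$$p(w)=\det(\alpha^2I+HS-wA)=d_1d_2d_3+(h_1-w)(h_2-w)d_3+(h_2-w)(h_3-w)d_1.$$

Here $(h_1,h_2,h_3)=(\ell,1/\ell,1)$ and $d_j=\alpha^2-wh_j$. Note that $p(0)>0$.

If $1\le\alpha\le\sqrt\ell$, then

$$p(\alpha^2/\ell)=\Big(\ell-\frac{\alpha^2}{\ell}\Big)\frac{1-\alpha^2}{\ell}\,\alpha^2\Big(1-\frac1\ell\Big)\le0.$$

If $1/\sqrt\ell\le\alpha\le1$, then

$$p(1/\ell)=(\alpha^2-1)(\alpha^2-\ell^{-2})(\alpha^2-\ell^{-1})\le0.$$

In both cases there is a root with $0<\tau\le1/\sqrt\ell$, so $\rho_A(\alpha)\ge(\sqrt\ell-1)/(\sqrt\ell+1)$.

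For all other $\alpha$, the two leading coefficients of $p$ give

$$\tau_1+\tau_2+\tau_3=\frac{\alpha(\ell+3+1/\ell)+\alpha^{-1}(2\ell+1+1/\ell)}{\ell+2}\ge\alpha+\frac1\alpha\ge\sqrt\ell.$$

Hence some $|\tau_j|\ge\sqrt\ell/3$, and $\rho_A(\alpha)\ge(\sqrt\ell-3)/(\sqrt\ell+3)$. □

For instance, at $\kappa=10^{12}$ every real parameter gives a factor greater than $0.994$. For $z=e^{i\pi/4}$, the eigenvalues of $T(z)$ tend as $\kappa\to\infty$ to the roots of

$$\sqrt2(\lambda^2-1)\big((1+\bar z)\lambda+z-1\big)+(\lambda^2+1)\big((1+z)\lambda+\bar z-1\big),$$

whose largest modulus is about $0.87$. By Theorem 2.1, no real example of smaller order exists.

**Example 4.2.** Let $A$ be the direct sum of $H_\ell+S_*$ and the real matrices

$$\begin{pmatrix}H_\ell&-K_t\\K_t&H_\ell\end{pmatrix},\qquad\begin{pmatrix}H_\ell^{-1}&-K_t^{-1}\\K_t^{-1}&H_\ell^{-1}\end{pmatrix},\qquad t\in\{0,1/\ell,2/\ell,\dots\}\cap[0,\tfrac14].$$

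Its order is at most $3\sqrt\kappa+15$, its Hermitian part is diagonal with condition number $\kappa$, and $\|S\|\le9$.

We use the following theorem of Davies and Simon [6]. If $G$ has order $n$, $|\mu|\ge\|G\|$ and $\mu$ is not in the spectrum $\Lambda(G)$, then

$$\|(\mu I-G)^{-1}\|\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(\mu,\Lambda(G))}.\tag{4.4}$$

**Theorem 4.2.** *The matrix of Example 4.2 satisfies*

$$\rho_A(\alpha)\ge1-\frac{16}{\sqrt\kappa}\qquad\text{for every }\alpha>0.$$

*For each $\theta$ with $0<|\theta|<\pi/2$, there are constants $c_2>0$ and $c_3<1$, independent of $\kappa$, such that*

$$\|T(e^{i\theta})^k\|\le c_2c_3^k\qquad\text{for all }k\ge0.$$

**Proof.** Write $G(z;H,S)$ to show the dependence on the splitting. For real symmetric $H$ and $K$, the matrix $\left(\begin{smallmatrix}H&-K\\K&H\end{smallmatrix}\right)$ is unitarily similar to $(H+iK)\oplus(H-iK)$. The definitions also give

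$$G(z;H,-iK)=\overline{G(\bar z;H,iK)},\qquad G(z;H^{-1},S^{-1})=G(1/z;H,S).\tag{4.5}$$

For $|z|=1$ we have $1/z=\bar z$. So Lemma 4.1, applied at $\theta$ and $-\theta$, bounds the powers of every block of $G(z)$. The condition number of $\bar zI+S$ is at most $10/\cos\theta$, and the second claim follows from (2.1).

For the first claim, it is enough to find a block $G$ of order three, a number $\mu$ with $|\mu|=1$ and a vector $u\ne0$ such that

$$\|Gu-\mu u\|\le4\delta\|u\|.\tag{4.6}$$

Indeed, $\|G\|<1$ and $\cot(\pi/12)<4$, so (4.4) then gives $1-\rho(G)\le16\delta$. For real $\alpha$ we have

$$V_\delta(\alpha)-V_0(\alpha)=\operatorname{diag}\Big(\frac{2\alpha\delta}{1+\alpha\delta},\ -\frac{2\delta}{\alpha+\delta},\ 0\Big).\tag{4.7}$$

If $\frac12\le\alpha\le2$, use the block $H_\ell+S_*$ and the vectors (4.1). Then $V_0y=-u$ and the matrix (4.7) has norm at most $4\delta$, so (4.6) holds with $\mu=-1$.

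If $\alpha\ge2$, put $t=\alpha^{-2}$ and use the vectors (4.2). Condition (4.3) holds and $\|V_0y\|=\|u\|$, so $V_0y=\mu u$ with $|\mu|=1$. Since $|y_2|=\alpha|y_1|$, formula (4.7) gives

$$\|(V_\delta-V_0)y\|^2\le4\delta^2\big(\alpha^2|y_1|^2+\alpha^{-2}|y_2|^2\big)=4\delta^2\|u\|^2.$$

Choose a value $t'$ from Example 4.2 with $0\le t-t'<\delta$. Since $W(\alpha)=2\alpha(\alpha I+S)^{-1}-I$, replacing $t$ by $t'$ changes $W(\alpha)$ in norm by at most $(2/\alpha)\|K_t-K_{t'}\|\le2\delta$. Thus (4.6) holds for the block $H_\ell+iK_{t'}$.

If $\alpha\le\frac12$, apply the previous case to $1/\alpha$ and use the second identity in (4.5). □

**Remark 4.1.** Every positive definite matrix satisfies $\rho_{\rm HSS}\le q=1-2/(\sqrt\kappa+1)$. Hence the gain in Theorem 4.2, from order $\sqrt\kappa$ steps per digit to a bounded number, is the largest possible up to a constant. The cost of complex arithmetic changes only that constant. By Theorem 2.2, averaging the HSS iterates, as in [5], also gives a $\kappa$-independent rate on these two examples.
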